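# A One-Dimensional Proof of Correctness for Elastic Net Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic net subspace clustering represents each data point by the other points under a mixed $\ell_1$ and $\ell_2$ penalty. You, Li, Robinson and Vidal proved that the representation is subspace preserving when points from other subspaces have small coherence with a certain residual, the oracle point. Their proof characterizes the solution by soft-thresholding and then estimates the norm of the oracle point. This paper gives a short proof of the full theorem that needs neither step. We project the data onto the line through the oracle point, where the theorem becomes an exchange between two coefficients. The threshold in the theorem is thereby explained as a comparison of two marginal costs. The lemma that justifies the projection also gives a short proof that their active set algorithm terminates at the solution. Both proofs include the pure $\ell_1$ case.

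## 1. Introduction

Data such as face images and motion trajectories often lie near a union of low-dimensional subspaces, and *subspace clustering* asks which points share a subspace. A common approach writes each point as a regularized linear combination of the others and uses the coefficients as edge weights of a graph [2]. The basic theoretical question is when these coefficients are *subspace preserving*, meaning that no edge joins two different subspaces.

**Prior Work.** For the $\ell_1$ regularizer, Elhamifar and Vidal [2] compare the costs of representing a vector from inside and from outside a subspace. Soltanolkotabi and Candès [3] and Wang and Xu [4] obtain geometric conditions from dual certificates. They solve the problem restricted to the correct subspace, bound the norm of its dual solution, and conclude that this solution is dual feasible for the full problem. See [5] for a unified account of the noiseless case.

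You, Li, Robinson and Vidal [1] carry out this plan for the elastic net regularizer [6], with the *oracle point* as the dual solution. Their main guarantee [1, Theorem 3.3] depends on the coherence between the oracle point and its nearest neighbor in the subspace. They also introduce the active set method ORGEN and prove its finite convergence [1, Theorem 2.2]. The guarantee was later adapted to outlier detection under a more restrictive hypothesis [7, Theorem 4.1]. We know of no earlier proof of it that avoids the norm estimate of [1].

**Paper Contributions.** The hypothesis of [1, Theorem 3.3] involves only the direction of the oracle point. We give a proof that also uses only its direction.

1. We prove [1, Theorem 3.3] with the same constant and the same non-strict inequality, together with its extension to $\lambda=1$. The complete proof consists of Appendices A.1, C.1 and C.2. It uses convexity, Pythagoras' theorem and an exchange between two coordinates.
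2. We prove the finite convergence of ORGEN and of both its variants in [1] by one short argument.
3. We recover the remaining theorems of [1, Section 3] as corollaries. In particular, the norm estimate becomes a consequence of the main theorem.

No result from the literature is assumed in the proofs.

## 2. Elastic Net: A Reduction and the Active-Set Algorithm

Fix $\lambda\in[0,1]$, $\gamma>0$, a unit vector $b\in\mathbb R^D$ and a matrix $A$ with columns $a_i\in\mathbb R^D$. The elastic net objective is

$$f(z):=\sum_i h(z_i)+\frac\gamma2\|b-Az\|_2^2,\qquad h(t):=\lambda|t|+\frac{1-\lambda}{2}t^2. \tag{1}$$

The penalty $h$ is convex and strictly increasing in $|t|$. Its right derivative at $s\ge0$ is $h'(s)=\lambda+(1-\lambda)s$.

For a set $T$ of column indices, let $\mathbb R^T$ be the space of coefficient vectors supported in $T$. Minimizing $f$ over $\mathbb R^T$ is the elastic net problem for the columns in $T$. A minimizer exists because $f$ is continuous and coercive, and it is unique if $\lambda<1$.

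### 2.1. Removing a square centered at the solution

**Definition 2.1 (Oracle Point [1]).** Let $c$ minimize $f$ over $\mathbb R^T$. Its oracle point is $\delta:=\gamma(b-Ac)$, and we put
$$O(c):=\{i:|\langle a_i,\delta\rangle|>\lambda\}.$$

For unit columns, $O(c)$ indexes the columns in the *oracle region* of [1]. Our only general tool is the following standard fact.

**Lemma 2.1.** *Let $c\in\mathbb R^T$. Suppose that $f(z)=g(z)+\|M(z-c)\|_2^2$ for all $z$, where $g$ is convex and $M$ is a matrix. Then $c$ minimizes $f$ over $\mathbb R^T$ if and only if it minimizes $g$ over $\mathbb R^T$.*

We apply the lemma to two different squares. In Section 3 we remove the part of the loss orthogonal to $\delta$, which makes the data one-dimensional. For the algorithm we remove $\frac\gamma2\|A(z-c)\|_2^2$, which separates the coordinates and gives the familiar optimality test.

**Proposition 2.1.** *Let $c$ minimize $f$ over $\mathbb R^T$. Then:*

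*(a) $T\cap O(c)\subseteq\operatorname{supp}c$, with equality if $\lambda<1$;*

*(b) $c$ is a global minimizer of $f$ if and only if $O(c)\subseteq T$.*

This proposition is not used in the proof of the main theorem.

### 2.2. The active-set algorithm

**Algorithm 1 (ORGEN [1]).** Start from any index set $T_0$. For $k=0,1,\dots$:

1. Compute a minimizer $c^k$ of $f$ over $\mathbb R^{T_k}$.
2. If $O(c^k)\subseteq T_k$, return $c^k$.
3. Otherwise choose a nonempty $S_k\subseteq O(c^k)\setminus T_k$ and set $T_{k+1}:=\operatorname{supp}c^k\cup S_k$.

By Proposition 2.1(a), the largest choice of $S_k$ gives $T_{k+1}=\operatorname{supp}c^k\cup O(c^k)$. This is the update 5″ of [1, Appendix E], whose stopping test $T_{k+1}\subseteq T_k$ is equivalent to step 2. For $\lambda<1$ it reduces to $T_{k+1}=O(c^k)$, which is [1, Algorithm 1]. Smaller choices of $S_k$ include the size-limited update 5′ of [1].

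**Theorem 2.1 ([1, Theorem 2.2 and Appendix E]).** *For every $\lambda\in[0,1]$, Algorithm 1 returns a global minimizer of $f$ after finitely many iterations.*

## 3. Elastic Net Subspace Clustering (EnSC)

Let $x_1,\dots,x_N$ be unit vectors in a union of subspaces of $\mathbb R^D$, and fix a point $x_j$ in the subspace $\mathcal S_\ell$. EnSC minimizes (1) with $b=x_j$ and with columns $a_k=x_k$, $k\ne j$. Let $T$ index the columns that lie in $\mathcal S_\ell$. A coefficient vector is subspace preserving when it belongs to $\mathbb R^T$.

Write $\mu(v,w):=|\langle v,w\rangle|/(\|v\|_2\|w\|_2)$ for the coherence of two vectors. The threshold of [1] is

$$\tau(\kappa):=\frac{\kappa^2}{\kappa+\frac{1-\lambda}{\lambda}}=\frac{\kappa\,h'(0)}{h'(1/\kappa)}, \tag{2}$$

understood to be zero if $\lambda=0$ or $\kappa=0$. A maximum over the empty set is also taken to be zero.

### 3.1. The problem on a line

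Suppose first that the columns are real numbers $\alpha_i$ and that the target is a number $\beta$ with $|\beta|\le1$. The objective becomes

$$g(z):=\sum_i h(z_i)+\frac\gamma2\Big(\beta-\sum_i\alpha_iz_i\Big)^2. \tag{3}$$

**Lemma 3.1.** *Let $\kappa=\max_{i\in T}|\alpha_i|$. Suppose that $|\alpha_k|\le\tau(\kappa)$ for all $k\notin T$, with strict inequality if $\lambda=1$. Then every global minimizer of $g$ lies in $\mathbb R^T$.*

The second expression in (2) shows why. The best column in $T$ can fit the whole target with a coefficient of size at most $1/\kappa$. Its marginal cost per unit of fit therefore never exceeds $h'(1/\kappa)/\kappa$. The marginal cost of an outside column $k$ is at least $h'(0)/|\alpha_k|$. The hypothesis says exactly that the first of these numbers is at most the second.

### 3.2. Conditions for subspace preservation

The main theorem follows by projecting the data onto the oracle direction.

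**Theorem 3.1 ([1, Theorem 3.3 and Appendix E]).** *Let $c$ minimize $f$ over $\mathbb R^T$, let $\delta_j$ be its oracle point, and let $\kappa_j=\max_{k\in T}\mu(x_k,\delta_j)$. Suppose that*

$$\mu(x_k,\delta_j)\le\tau(\kappa_j)\quad\text{for all }x_k\notin\mathcal S_\ell, \tag{4}$$

*with strict inequality if $\lambda=1$. Then every global minimizer of $f$ is subspace preserving.*

Let $r_j$ be the inradius, within $\mathcal S_\ell$, of $\operatorname{conv}\{\pm x_k:k\in T\}$. The inradius condition of [1] and its bound on the size of the oracle region are consequences of the above.

**Corollary 3.1 ([1, Theorems 3.1 and 3.2]).** *Let $\lambda<1$. The conclusion of Theorem 3.1 holds if (4) holds with $r_j$ in place of $\kappa_j$. Moreover, with no assumption on the points outside $\mathcal S_\ell$,*

$$\frac{\lambda}{\|\delta_j\|_2}\ge\tau(\kappa_j)\ge\tau(r_j).$$

## 4. Conclusion

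The correctness theorem for EnSC reduces to a statement about real numbers. After projection onto the oracle direction, its hypothesis makes it profitable to move weight from any outside point to the nearest neighbor of the oracle point. Projection never increases the objective and leaves it unchanged at the restricted solution, so the conclusion carries back to the original data.

## Appendices

Appendix A proves the results of Section 2.1, and Appendix B proves convergence of the algorithm. Appendix C proves the results on EnSC. Appendix D compares the argument with earlier ones and credits its ingredients.

## A. Proof of the Properties of the Elastic Net Solution

### A.1. Proof of Lemma 2.1

The "if" part holds because $f\ge g$ and $f(c)=g(c)$. Conversely, let $c$ minimize $f$ over $\mathbb R^T$. For $z\in\mathbb R^T$ and $0<t\le1$, convexity of $g$ gives

$$0\le f\big(c+t(z-c)\big)-f(c)\le t\big(g(z)-g(c)\big)+t^2\|M(z-c)\|_2^2.$$

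Divide by $t$ and let $t\to0$. ∎

### A.2. Proof of Proposition 2.1

Put $\varphi_i(t):=h(t)-t\langle a_i,\delta\rangle$. Expanding the loss around $c$ gives

$$f(z)=\text{const}+\sum_i\varphi_i(z_i)+\frac\gamma2\|A(z-c)\|_2^2.$$

By Lemma 2.1, $c_i$ minimizes $\varphi_i$ for each $i\in T$. By the same lemma with all indices allowed, $c$ is a global minimizer exactly when, in addition, $0$ minimizes $\varphi_i$ for each $i\notin T$.

Now $0$ minimizes $\varphi_i$ if and only if $|\langle a_i,\delta\rangle|\le\lambda$, that is, $i\notin O(c)$. This gives (b) and the inclusion in (a). If $\lambda<1$, each $\varphi_i$ has only one minimizer, which gives equality in (a). ∎

## B. Proof of Convergence for Algorithm 1

A returned vector is a global minimizer by Proposition 2.1(b). Suppose that iteration $k$ does not return. Then $c^k$ lies in $\mathbb R^{T_{k+1}}$ and vanishes on the nonempty set $S_k\subseteq T_{k+1}\cap O(c^k)$. By Proposition 2.1(a), it cannot minimize $f$ over $\mathbb R^{T_{k+1}}$, so $f(c^{k+1})<f(c^k)$. The value $f(c^k)$ is determined by $T_k$, and there are finitely many index sets. Hence the algorithm stops, which proves Theorem 2.1. ∎

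## C. Proof of the Correctness of EnSC

### C.1. Proof of Lemma 3.1

Let $z$ minimize $g$. If $\kappa=0$, then all $\alpha_i$ vanish and $z=0$. Otherwise choose $p\in T$ with $|\alpha_p|=\kappa$, and write $e_i$ for the standard basis vectors. The vector $(\beta/\alpha_p)e_p$ fits the target exactly, so

$$h(z_p)\le g(z)\le g\big((\beta/\alpha_p)e_p\big)\le h(1/\kappa).$$

Thus $|z_p|\le1/\kappa$.

Suppose that $z_k\ne0$ for some $k\notin T$. For small $\varepsilon>0$, add $\pm\varepsilon(\alpha_pe_k-\alpha_ke_p)$ to $z$, with the sign chosen to shrink $|z_k|$. The sum $\sum_i\alpha_iz_i$ is unchanged, $|z_k|$ falls by $\varepsilon\kappa$, and $|z_p|$ grows by at most $\varepsilon|\alpha_k|$. The change in $g$ is therefore at most

$$\varepsilon\Big(|\alpha_k|\,h'(1/\kappa)-\kappa\,h'(|z_k|)\Big)+O(\varepsilon^2).$$

By the hypothesis and (2),

$$|\alpha_k|\,h'(1/\kappa)\le\kappa\,h'(0)\le\kappa\,h'(|z_k|).$$

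The first inequality is strict if $\lambda=1$, and the second is strict if $\lambda<1$. So $g$ decreases for small $\varepsilon$, a contradiction. ∎

### C.2. Proof of Theorem 3.1

First, $\delta_j\ne0$, so the coherences in the statement are defined. Indeed, $b=Ac$ would give $f(c)>0$ and $f((1-t)c)\le(1-t)f(c)+\gamma t^2/2<f(c)$ for small $t>0$.

Let $u=\delta_j/\|\delta_j\|_2$, and define $g$ by (3) with $\alpha_i=\langle u,a_i\rangle$ and $\beta=\langle u,b\rangle$. The projection $P=I-uu^\top$ annihilates $b-Ac$, so Pythagoras' theorem gives

$$f(z)=g(z)+\frac\gamma2\|P(b-Az)\|_2^2=g(z)+\frac\gamma2\|PA(z-c)\|_2^2.$$

By Lemma 2.1, $c$ minimizes $g$ over $\mathbb R^T$. Being continuous and coercive, $g$ attains its global minimum. By (4) and Lemma 3.1, it does so only in $\mathbb R^T$. Hence that minimum is $g(c)$, and every $z\notin\mathbb R^T$ satisfies

$$f(z)\ge g(z)>g(c)=f(c).$$

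No such $z$ minimizes $f$. ∎

### C.3. Proof of Corollary 3.1

The unit vector $u$ lies in $\mathcal S_\ell$, and $\operatorname{conv}\{\pm x_k:k\in T\}$ lies in the slab $\{v\in\mathcal S_\ell:|\langle u,v\rangle|\le\kappa_j\}$. Thus $r_j\le\kappa_j$. The second expression in (2) shows that $\tau$ is nondecreasing, so $\tau(r_j)\le\tau(\kappa_j)$. This proves the first claim.

For the second claim, replace all columns outside $T$ by the single column $a=\tau(\kappa_j)u$. The restricted problem and its oracle point do not change. The argument of C.2 needs only $|\langle u,a\rangle|\le\tau(\kappa_j)$ from an outside column, and not unit norm. It shows that the restricted solution is a global minimizer of the new problem. Proposition 2.1(b) then gives

$$\tau(\kappa_j)\|\delta_j\|_2=|\langle a,\delta_j\rangle|\le\lambda. \qquad ∎$$

## D. Relation with Prior Proofs

Theorems 2.1 and 3.1, Corollary 3.1, the oracle point and the algorithm are due to You, Li, Robinson and Vidal [1]. The contribution here is the proof of Theorem 3.1 by projection and exchange.

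The proof in [1] has three stages:

1. It characterizes the solution by a soft-thresholding equation, derived from the subdifferential optimality condition [1, Lemma A.1].
2. It determines which added columns leave the solution unchanged [1, Proposition 2.1 and Lemma 3.1].
3. It bounds $\|\delta\|_2$ [1, Lemma C.2]. This requires deleting inactive columns, normalizing signs, computing $\langle Ac,\delta\rangle$ in two ways, substituting the thresholding formula, and solving the resulting inequality for $\|\delta\|_2$.

The present proof uses no formula for the solution, no oracle region and no estimate of $\|\delta\|_2$. Optimality of $c$ enters through Lemma 2.1 and the check that $\delta\neq0$. The only size estimate is $|z_p|\le1/\kappa$, which comes from one competitor in a scalar problem. Nothing is divided by $1-\lambda$, so $\lambda=1$ needs no separate treatment.

The individual devices are classical. Lemma 2.1 is the argument by which fixed points of a proximal map are shown to be minimizers. Collapsing several equations into one weighted equation is the idea of surrogate constraints [8]. Comparing marginal costs per unit of resource is the basic principle of the fractional knapsack problem [9] and of separable resource allocation [10]. Within subspace clustering, the closest primal argument we know is the comparison of $\ell_1$ costs in [2].

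Appendix B keeps the strict descent strategy of [1]; see [11, Section 6.1] for working set methods in general. The gain there is smaller: a shorter argument that covers all three update rules, including the one whose proof is omitted in [1].
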